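# The quadratic 0–1 knapsack problem with cost matrices of bounded rank-width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic 0–1 knapsack problem (QKP) is known to have a fully polynomial time approximation scheme (FPTAS) if the costs are non-negative and their support has bounded treewidth. We weaken both hypotheses. For costs of arbitrary signs whose matrix has rank-width at most r over the rationals, we approximate the optimum to within ε times the range of the feasible objective values. The running time is (r/ε)^{O(r)} times a polynomial in the input length. For fixed r, this is an FPTAS whenever all feasible solutions have non-negative value, even if the support is a complete graph. A second FPTAS for fixed r applies if all linear costs are non-negative, or if all quadratic costs are non-positive. Under the Exponential Time Hypothesis, the exponent of 1/ε must grow linearly with r.

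*Keywords:* Quadratic knapsack problem; Rank-width; Dynamic programming; Approximation scheme; Computational complexity

## 1. Introduction

The *quadratic 0–1 knapsack problem* (QKP), which goes back to Gallo et al. [5], is the program

$$\begin{aligned}\text{maximize }& F(\mathbf x)=\sum_{i\in V}c_ix_i+\sum_{i<j}c_{ij}x_ix_j\\ \text{subject to }&\sum_{i\in V}a_ix_i\le b,\qquad \mathbf x\in\{0,1\}^V.\end{aligned}$$

Here $V=\{1,\dots,n\}$, the weights $a_i$ and the capacity $b$ are non-negative integers, and the costs $c_i$ and $c_{ij}$ are arbitrary integers. The *cost matrix* $C$ is the symmetric matrix with entries $c_{ij}$ and zero diagonal. Its non-zero entries form a graph, the *support*.

We identify a 0–1 vector with a set $S\subseteq V$, and write $F(S)$ for its value and $a(S)$ for its weight. The largest and smallest values of feasible sets are OPT and MIN, and $\Delta=\mathrm{OPT}-\mathrm{MIN}$. The input length is $|I|$. An FPTAS finds a feasible set of value at least $(1-\varepsilon)\mathrm{OPT}$ in time polynomial in $|I|$ and $1/\varepsilon$.

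Rader and Woeginger [16] solved the QKP in pseudo-polynomial time for edge series–parallel supports, and obtained an FPTAS if in addition all costs are non-negative. They also found two obstacles. The problem is strongly NP-hard for vertex series–parallel supports, and with arbitrary signs it has no finite approximation ratio on stars unless P = NP. For non-negative costs, Pferschy and Schauer [15] extended the FPTAS to bounded treewidth and gave a polynomial time approximation scheme for supports that exclude a fixed minor. Taylor [18] achieved the ratio $O(n^{2/5+\varepsilon})$ for non-negative costs on general supports.

For dense instances, approximation schemes are known under algebraic assumptions. Mittal and Schulz [12] treat objectives that combine a constant number of non-negative linear functions. Kellerer and Strusevich [10] treat a minimization problem whose quadratic costs are products. Lampis [11] gave a randomized scheme for maximum cut on graphs of clique-width $w$, with running time $(\log n/\varepsilon)^{O(w)}n^{O(1)}$.

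We measure an instance by the *rank-width* of $C$ over the rationals. This parameter is at most the treewidth of the support plus one, and it is also bounded for many dense matrices of high rank. Throughout, $r\ge1$ is an upper bound on the rank-width, and $1/\varepsilon\ge2$ is an integer. Our main result, Theorem 4.3, is a deterministic algorithm that finds a feasible set $S$ with

$$F(S)\ \ge\ \mathrm{OPT}-\varepsilon\Delta \tag{1}$$

in time $(r/\varepsilon)^{O(r)}|I|^{O(1)}$, for costs of arbitrary signs. Guarantee (1) is the customary one in non-convex quadratic programming [19]. If no feasible set has negative value, then $\Delta=\mathrm{OPT}$, and we have an FPTAS for every fixed $r$. This covers the FPTAS classes of [15,16]. It also covers minimal vertex series–parallel supports with non-negative costs, provided that each series composition has a cost block of bounded rank.

The algorithm trims the lists of a dynamic program, in the tradition of [7,20]. It discards a partial solution if, after a small random perturbation, that solution can be imitated by a random choice among retained solutions that are no heavier. The rule is a relative of the ε-kernels of Agarwal et al. [1] and the online coresets of Woodruff and Yasuda [21]. Because $F$ has degree two, perturbing many disjoint parts of a solution at once causes a loss that does not grow with the number of parts. This keeps the exponent of $|I|$ independent of $r$.

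*Organization of the paper.* Section 2 defines rank-width and gives examples. Section 3 sets up the dynamic program. Section 4 contains the main scheme, a second scheme for objectives with large negative values, and three extensions. Section 5 proves two hardness results, and Section 6 concludes.

## 2. Rank-width

For $X\subseteq V$, let $\mathrm{rk}(X)$ be the rank over $\mathbb Q$ of the submatrix $C[X,V\setminus X]$. A *layout* is a rooted binary tree whose leaves are the variables. For a node $v$, let $V_v$ be the set of leaves below $v$. The *width* of the layout is $\max_v \mathrm{rk}(V_v)$, and the *rank-width* of $C$ is the least width of a layout. Deleting variables does not increase it. Oum and Seymour [14] introduced rank-width for adjacency matrices over GF(2); see [9] for other fields.

The function rk is symmetric and submodular. We use the following result of [14]. Let $f$ be an integer-valued symmetric submodular function on the subsets of $V$, with $f(\emptyset)=0$ and $f(\{i\})\le1$ for all $i$. Given $k$, one can either find a layout of width at most $3k+1$ with respect to $f$, or conclude that none has width at most $k$. This takes $2^{O(k)}n^{O(1)}$ steps and evaluations of $f$.

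We also need the layout to be shallow. The balancing argument below is standard; compare [2].

**Lemma 2.1.** *If $C$ has rank-width at most $r$, then a layout of width at most $6r+2$ and height $O(\log n)$ can be computed in time $2^{O(r)}|I|^{O(1)}$.*

**Proof.** Trying $k=1,2,\dots$ gives a layout of width at most $3r+1$. Call a set a *cluster* if it has the form $V_x$, or the form $V_x\setminus V_y$ with $y$ a proper descendant of $x$. By symmetry and submodularity,
$$\mathrm{rk}(V_x\setminus V_y)\le \mathrm{rk}(V_x)+\mathrm{rk}(V_y)\le 6r+2 .$$
We obtain the new layout by recursively splitting $V$ into clusters. Consider a cluster with $m\ge2$ elements.

If it is $V_x$, descend from $x$, always to the larger child, until reaching a node $y$ with $|V_y|\le 2m/3$. Then $|V_y|>m/3$. Split the cluster into $V_y$ and $V_x\setminus V_y$.

If it is $V_x\setminus V_y$, then it consists of the leaf sets $H_1,\dots,H_p$ of the subtrees hanging off the path from $x$ to $y$. Every union of consecutive $H_j$ is a cluster. Choose $j$ so that the sets before $H_j$ have total size at most $m/2$, and so do the sets after it. Split off these two unions in turn, if they are non-empty. Then split $H_j$ as in the first case, unless it is a singleton.

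After at most three levels of splitting, every part has at most $2m/3$ elements. □

**Proposition 2.2.** *The following bounds hold, where $s\ge1$.*

(a) *If the support has treewidth $t$, the rank-width is at most $t+1$.*

(b) *Adding the off-diagonal part of a symmetric matrix of rank $s$ raises the rank-width by at most $s$.*

(c) *If $c_{ij}=p_iq_j$ for all $i<j$, the rank-width is at most 1.*

(d) *If $c_{ij}$ is the distance between $i$ and $j$ in a tree with non-negative edge lengths, the rank-width is at most 2.*

(e) *Suppose the support underlies a minimal vertex series–parallel digraph. Such a digraph is built from single vertices by disjoint unions and by series compositions, which join all sinks of one operand to all sources of the other. If the sink-by-source cost block of every series composition has rank at most $s$, the rank-width is at most $2s$.*

**Proof.** (a) For GF(2), this is due to Oum [13]. By duplicating bags, obtain a rooted binary tree decomposition in which every variable is assigned its own leaf, whose bag contains it. Each support edge leaving $V_v$ has an end in the bag of $v$. Hence at most $t+1$ rows and columns cover the non-zero entries of $C[V_v,V\setminus V_v]$. Removing unused leaves and suppressing nodes with one child gives a layout.

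(b) Matrix rank is subadditive.

(c) Use the layout whose sets $V_v$ are the singletons and the initial segments of $V$.

(d) By inserting edges of length zero and removing superfluous nodes, turn the tree into a layout. For $i\in V_v$ and $j\notin V_v$ we have $c_{ij}=\mathrm{dist}(i,v)+\mathrm{dist}(v,j)$.

(e) Use the composition tree. After the first series composition that creates arcs leaving $V_v$, this set contains no sink. So all arcs leaving $V_v$ belong to one block. The same holds for the entering arcs. Thus $C[V_v,V\setminus V_v]$ is a sum of two matrices of rank at most $s$. □

The hard vertex series–parallel instances in [16] have a single series composition, with a block of unrestricted rank.

## 3. A dynamic programming algorithm

Fix a layout of width $w$. Put $d=w+1$ and $U=\sum_i|c_i|+\sum_{i<j}|c_{ij}|$. We may assume $n\ge2$ and $U\ge1$. For $R\subseteq V_v$ and $j\notin V_v$, let $\varphi_j(R)=\sum_{i\in R}c_{ij}$. Then

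$$F(R\cup T)=F(R)+F(T)+\sum_{j\in T}\varphi_j(R)\qquad\text{for all }T\subseteq V\setminus V_v. \tag{2}$$

**Definition 3.1.** For every node $v$, fix a set $J_v$ of columns that form a basis of the column space of $C[V_v,V\setminus V_v]$. The *profile* of $R\subseteq V_v$ is
$$u_v(R)=\bigl(F(R),\ (\varphi_j(R))_{j\in J_v}\bigr).$$

A profile has at most $d$ coordinates, each an integer in $[-U,U]$. Every $\varphi_j$ with $j\notin V_v$ is a linear combination of those with $j\in J_v$. By (2), we obtain the following property.

**(A)** For each fixed $T\subseteq V\setminus V_v$, the value $F(R\cup T)$ is an affine function of $u_v(R)$.

All our algorithms compute a list $\mathcal L_v$ of subsets of $V_v$ for every node $v$, working from the leaves upwards. The list of a leaf $i$ consists of $\emptyset$ and $\{i\}$. The *candidates* at an interior node are the unions of one set from each child's list. A trimming rule decides which candidates form $\mathcal L_v$. The output is a most valuable feasible set in the list of the root.

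We say that $S\subseteq V$ *conforms* at $v$ if $S\cap V_v\in\mathcal L_v$. Every set conforms at the leaves. A set that conforms at $v$ conforms at all descendants of $v$. If $S$ conforms at both children of $v$, then $S\cap V_v$ is a candidate at $v$.

For an exact algorithm, keep one lightest candidate for each profile. To see that this is correct, take an optimal set $S$ and visit the interior nodes in post-order. At node $v$, replace $S\cap V_v$ by the retained set with the same profile. The weight does not increase, and by (A) the value does not change. The final set conforms at the root. Each list has at most $(2U+1)^d$ members, so Lemma 2.1 gives the following bound.

**Theorem 3.2.** *The QKP with costs of arbitrary signs and rank-width at most $r$ can be solved in time $(2U+1)^{O(r)}|I|^{O(1)}$.*

## 4. Fully polynomial time approximation schemes

### 4.1. The first schemeUse the layout of Lemma 2.1. Let $h$ be its height, and put
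$$\rho=\frac{\varepsilon}{5h}.$$
At an interior node $v$, scan the candidates in order of non-decreasing weight and keep the first. When a later candidate $R$ is reached, let $K$ be the convex hull of the profiles kept so far. Discard $R$ if

$$(1-\rho)\,u_v(R)+\rho y=z\qquad\text{for some }y,z\in K, \tag{3}$$

and keep it otherwise. Condition (3) is a linear feasibility problem. This specifies the algorithm.

**Lemma 4.1.** *The output satisfies (1).*

**Proof.** The height of a node is its largest distance to a leaf below it. Let $1\le k\le h$, and let $S$ be a feasible set that conforms at all nodes of height less than $k$. We construct a feasible set that conforms at all nodes of height at most $k$ and has value at least $F(S)-5\rho\Delta$. Starting from an optimal set and applying this step $h$ times proves the lemma.

Let $v_1,\dots,v_m$ be the nodes of height $k$. The *blocks* $V_{v_1},\dots,V_{v_m}$ are disjoint, and $R_j=S\cap V_{v_j}$ is a candidate at $v_j$. There are random members $Y_j$ and $Z_j$ of $\mathcal L_{v_j}$, both always of weight at most $a(R_j)$, such that

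$$(1-\rho)\,u_{v_j}(R_j)+\rho\,\mathbb E\,u_{v_j}(Y_j)=\mathbb E\,u_{v_j}(Z_j). \tag{4}$$

Indeed, if $R_j$ was kept, take $Y_j=Z_j=R_j$. If it was discarded, use the coefficients of the convex combinations $y$ and $z$ in (3) as probabilities. The sets involved were scanned before $R_j$, so they are no heavier.

For $0\le t\le1$, form a random set $S(t)$ from $S$ as follows. Independently for each $j$, replace $R_j$ by a sample of $Y_j$ with probability $t$. Every outcome is feasible. Hence $g(t)=\mathbb E\,F(S(t))$ lies between MIN and OPT on $[0,1]$, and $g(0)=F(S)$.

The expectation of a single variable is affine in $t$. So is the expectation of a product of two variables from the same block. Any other two variables are independent. Therefore $g$ is a polynomial of degree at most two. Interpolation at $0$, $1/2$ and $1$ gives
$$g(t)-g(0)=4t(1-t)\bigl(g(\tfrac12)-g(0)\bigr)+t(2t-1)\bigl(g(1)-g(0)\bigr).$$
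Both differences on the right have absolute value at most $\Delta$, so

$$|g(t)-g(0)|\le 5t\Delta\qquad\text{for }0\le t\le 1. \tag{5}$$

Now form $S'$ from $S$ by replacing every $R_j$ with an independent sample of $Z_j$. We claim that $\mathbb E\,F(S')=g(\rho)$. To see this, pass from the distribution of $S(\rho)$ to that of $S'$ one block at a time. When changing block $j$, condition on all other blocks. By (A) and independence, the conditional expectation of $F$ depends on the distribution of block $j$ only through its expected profile. By (4), this expected profile stays the same. The claim follows.

By (5), some outcome of $S'$ has value at least $F(S)-5\rho\Delta$. This outcome is feasible, and it conforms at every $v_j$ and at all their descendants. Any other node of height less than $k$ has a leaf set disjoint from the blocks, so the outcome still conforms there. □

**Lemma 4.2.** *Every list has at most $N=d+1+2d^2\rho^{-d}\ln(2dU)$ members.*

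**Proof.** Consider an interior node. Suppose that a profile $p$ other than the first is kept, so that the hull grows from $K$ to $K'=\mathrm{conv}(K\cup\{p\})$. At most $d$ such steps increase the dimension of the hull.

In any other step, $K$ and $K'$ have the same affine hull, say of dimension $k$. Here $k\ge1$, because a point of $K$ satisfies (3). The set $(1-\rho)p+\rho K$ is contained in $K'$. Since (3) fails, it is disjoint from $K$. Hence the $k$-dimensional volumes satisfy

$$\mathrm{vol}(K')\ge(1+\rho^k)\,\mathrm{vol}(K). \tag{6}$$

All steps in dimension $k$ take place in the same affine subspace. Choose $k$ coordinates onto which this subspace projects injectively, and measure volumes after the projection. This preserves ratios of volumes. Each projected hull is a full-dimensional polytope with integer vertices in $[-U,U]^k$, so its volume lies between $1/k!$ and $(2U)^k$. By (6), the number of steps in dimension $k$ is at most
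$$\frac{\ln\bigl(k!\,(2U)^k\bigr)}{\ln(1+\rho^k)}\le 2k\rho^{-k}\ln(2kU).$$
Summing over $1\le k\le d$ proves the bound. □

Each interior node has at most $N^2$ candidates. Each candidate is tested by a linear program with at most $2N$ non-negative variables and $d+2$ equations. The running time is therefore polynomial in $N$ and $|I|$.

Since $d=O(r)$ and $h=O(\log n)$, the total time, including Lemma 2.1, is $(\log_2 n/\varepsilon)^{O(r)}|I|^{O(1)}$. The inequality $(\ln n)^k\le k!\,n$, valid for every positive integer $k$, now yields our main theorem.

**Theorem 4.3.** *For the QKP with costs of arbitrary signs and rank-width at most $r$, a feasible set of value at least $\mathrm{OPT}-\varepsilon(\mathrm{OPT}-\mathrm{MIN})$ can be computed deterministically in time $(r/\varepsilon)^{O(r)}|I|^{O(1)}$. No layout needs to be supplied.*

*In particular, for every fixed $r$ there is an FPTAS for the instances in which all feasible sets have non-negative value.*

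For fixed $\varepsilon$, the running time remains polynomial up to $r=O(\log n/\log\log n)$.

### 4.2. The second scheme

Guarantee (1) is weak if MIN is very negative, as happens when large penalties model conflicts between items. We now assume that all $c_i\ge0$, or that all $c_{ij}\le0$, and obtain an error relative to OPT alone.

We first arrange that every set of at most two items is feasible. For each item $k$ with $a_k\le b$, restrict the instance to $k$ and the items $i$ with $a_i\le\min\{a_k,b-a_k\}$. Any two of these items fit together. A non-empty optimal set survives in the restriction belonging to its heaviest item. So it suffices to treat each restriction and return the best set found, or $\emptyset$ if there is none.

In one such restriction, let $L$ be the largest cost coefficient. If $L\le0$, then $\emptyset$ is optimal. Otherwise

$$\mathrm{OPT}\ge L. \tag{7}$$

This is clear if $L$ is a linear cost. If $L=c_{ij}>0$, then by assumption all linear costs are non-negative, and $F(\{i,j\})\ge L$.

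Put $\eta=\varepsilon L/n^2$, and define
$$\kappa(z)=\left\lfloor \frac{\max\{z,\,-n^2L-\eta\}}{\eta}\right\rfloor .$$
The *key* of a candidate $R$ at $v$ consists of $\kappa(F(R))$ and the numbers $\kappa(\varphi_j(R))$ for all $j\notin V_v$. Using the layout of Lemma 2.1, keep one lightest candidate for each key.

**Theorem 4.4.** *Suppose that the rank-width is at most $r$, and that all $c_i\ge0$ or all $c_{ij}\le0$. Then a feasible set of value at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in time $(n/\varepsilon)^{O(r)}|I|^{O(1)}$.*

**Proof.** Start from an optimal set $S$ and visit the interior nodes in post-order. At $v$, replace $R=S\cap V_v$ by the retained candidate with the same key. The weight does not increase.

We claim that a replacement loses at most $n\eta$, provided that $F(S)\ge0$ before it. Let $z$ be one of the numbers $F(R)$ or $\varphi_j(R)$ with $j\in S\setminus V_v$. Then $z$ is a partial sum of the terms of $F(S)$. The remaining terms sum to at most $n^2L$, so $z\ge-n^2L$. Consequently, $\kappa(z')=\kappa(z)$ implies $z'>z-\eta$. At most $n$ such numbers occur in (2), which proves the claim.

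There are fewer than $n$ replacements. By induction and (7), the value never falls below
$$\mathrm{OPT}-n^2\eta\ \ge\ (1-\varepsilon)\mathrm{OPT}\ \ge\ 0.$$
Thus the claim applies throughout, and the output has the required value.

It remains to count the keys. Each of the numbers $F(R)$ and $\varphi_j(R)$ is at most $n^2L$. Its $\kappa$-value is therefore determined by comparisons with $O(n^4/\varepsilon)$ multiples of $\eta$. Each of these numbers is also a linear function of $u_v(R)$. So the key is determined by the signs of $m=O(n^5/\varepsilon)$ affine functions in dimension at most $d$. An arrangement of $m$ hyperplanes in that dimension has $O(m)^d$ faces, which bounds the list sizes. □

The stars that are shown to be inapproximable in [16, Theorem 5.2] have rank-width 1, non-positive linear costs and non-negative quadratic costs. Theorem 4.4 therefore completes the classification by signs. Fix $r$, assume P ≠ NP, and declare the linear costs and the quadratic costs each to be non-negative, non-positive or unrestricted. Then an FPTAS exists unless negative linear costs and positive quadratic costs are both permitted. In the latter case no finite ratio is achievable in polynomial time.

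### 4.3. Three extensions

In each extension, OPT and $\Delta$ refer to the feasible solutions of the problem at hand. As before, (1) gives the ratio $1-\varepsilon$ if all feasible values are non-negative.

**Corollary 4.5.** *Theorem 4.3 remains valid for integer variables $0\le x_i\le m_i$ with binary encoded bounds $m_i$, and with additional terms $c_{ii}x_i^2$ of arbitrary signs. Here $r$ bounds the rank-width of the off-diagonal costs.*

**Proof.** Write $x_i=\sum_k s_{ik}y_{ik}$ with 0–1 variables $y_{ik}$, using $O(\log(m_i+1))$ positive integers $s_{ik}$ whose subset sums are exactly $0,\dots,m_i$. The result is a QKP instance with the same feasible values.

In a layout of the original instance, replace leaf $i$ by any binary tree on its variables $y_{ik}$. At an old node, rows and columns are only duplicated and scaled, so the rank does not grow. At a new node, all rows are proportional. Hence the rank-width is still at most $r$. □

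The next corollary extends the scheme of [15] for minor-free supports to signed costs and low-rank perturbations. Like [15], we use a theorem of Demaine et al. [3]. For every fixed graph $H$ and every $k\ge2$, the vertices of an $H$-minor-free graph can be partitioned in polynomial time into $k$ classes, such that deleting any one class leaves treewidth $O(k)$.

**Corollary 4.6.** *Fix a graph $H$ and an integer $s$. Suppose that, off the diagonal, $C$ is the sum of two symmetric matrices, one supported on a given $H$-minor-free graph and one of rank at most $s$. Then (1) can be achieved for arbitrary signs in time $(1/\varepsilon)^{O(1/\varepsilon)}|I|^{O(1)}$.*

**Proof.** Take such a partition $W_1,\dots,W_k$ with $k=10/\varepsilon$. By Proposition 2.2, each instance on $V\setminus W_j$ has rank-width $O(k)$, and its feasible values have range at most $\Delta$. Apply Theorem 4.3 with precision $\varepsilon/2$ to each of these instances, and return the best set.

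Let $S$ be optimal. Let $g(t)$ be the expected value after each set $S\cap W_j$ is deleted independently with probability $t$. All outcomes are feasible, and $g$ has degree at most two, so (5) holds. Therefore
$$\sum_{j=1}^k\bigl(F(S\setminus W_j)-F(S)\bigr)=g'(0)\ge-5\Delta .$$
Thus some $S\setminus W_j$ has value at least $\mathrm{OPT}-\varepsilon\Delta/2$, which gives (1). □

Finally, let $F$ be a multilinear polynomial of any degree, given by its monomials and their integer coefficients. For a node $v$ of a layout, define a matrix $M_v$ with rows $A\subseteq V_v$ and columns $B\subseteq V\setminus V_v$. The entry $M_v[A,B]$ is the coefficient of $\prod_{i\in A\cup B}x_i$. Only polynomially many rows and columns are non-zero.

**Theorem 4.7.** *Suppose that a layout is given in which every $M_v$ has rank at most $d\ge1$. Then a set satisfying the knapsack constraint and (1) can be computed in time $(n/\varepsilon)^{O(d)}|I|^{O(1)}$, for any degree and any signs of the coefficients.*

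**Proof.** Let the profile of $R\subseteq V_v$ consist of the sums $\sum_{A\subseteq R}M_v[A,B]$, where $B$ runs through a column basis of $M_v$. Since
$$F(R\cup T)=\sum_{B\subseteq T}\ \sum_{A\subseteq R}M_v[A,B],$$
property (A) holds. The coordinates of the profile are integers of absolute value at most $U$, the sum of the absolute values of all coefficients.

Run the first scheme on the given layout with $\rho=\varepsilon/n$. Lemma 4.2 applies unchanged and gives the running time. In Lemma 4.1, the degree was used only to bound $g(0)-g(\rho)$. If there are $m$ blocks, then $S(\rho)=S$ with probability at least $1-m\rho$. Hence $g(0)-g(\rho)\le m\rho\Delta$ for any degree. The layout has $n-1$ interior nodes, so the total loss is at most $\varepsilon\Delta$. □

## 5. Negative results

We first show that the exponent of $1/\varepsilon$ in Theorem 4.3 has the right order. The same reduction shows that the $O(nb^2)$ algorithm of [16] has no pseudo-polynomial counterpart in the weights alone for bounded rank-width, unless P = NP.

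By [8], the Exponential Time Hypothesis (ETH) implies that, for some $\beta>0$, 3SAT with $m$ clauses cannot be decided in time $O(2^{\beta m})$.

**Theorem 5.1.** *Consider the QKP with unit weights, non-negative costs and rank-width at most $r$.*

(a) *The problem is NP-hard for $r=2$.*

(b) *Under ETH, there is a constant $\gamma>0$ such that, for every fixed $r\ge2$, no approximation scheme runs in time $(1/\varepsilon)^{\gamma r}|I|^{O(1)}$.*

**Proof.** We reduce from 3SAT through the usual one-in-three encoding; compare [17]. For each clause $\ell_1\vee\ell_2\vee\ell_3$, introduce four new 0–1 variables and the equations
$$\bar\ell_1+y_1+y_2=1,\qquad \ell_2+y_2+y_3=1,\qquad \bar\ell_3+y_3+y_4=1 .$$
They can be satisfied by a choice of the $y_i$ exactly when the clause is true. Give every variable $x$, old or new, a partner $\bar x$ and the equation $x+\bar x=1$.

This yields $m$ equations in $n\le2m$ variables, where $m$ is linear in the number of clauses. Every solution has exactly $n/2$ ones. Under ETH, there is a $\beta'>0$ such that these systems cannot be decided in time $O(2^{\beta'm})$.

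Put $s=r-1$, and divide the equations into $s$ groups of at most $k=\lceil m/s\rceil$ each. In group $p$, multiply the equations by $1,4,4^2,\dots$ and add them. This gives one equation $\sum_iq_{pi}x_i=t_p$ with $0\le q_{pi},t_p<4^k$. Every original left-hand side lies between 0 and 3, so the new equation is equivalent to its group.

Set $M=s\cdot16^k$, all weights to 1, and $b=n/2$. Define
$$F(\mathbf x)=M\Bigl(\sum_ix_i\Bigr)^2+\sum_{p=1}^s\Bigl(t_p^2-\bigl(\textstyle\sum_iq_{pi}x_i-t_p\bigr)^2\Bigr).$$
Expanding with $x_i^2=x_i$ gives
$$c_i=M+\sum_p\bigl(2t_pq_{pi}-q_{pi}^2\bigr)\ge0,\qquad c_{ij}=2M-2\sum_pq_{pi}q_{pj}\ge0 .$$
Off the diagonal, $C$ agrees with a matrix of rank at most $s+1=r$, so its rank-width is at most $r$.

Every feasible vector has value at most $F^*=Mb^2+\sum_pt_p^2$. Equality holds exactly for the solutions of the system. All numbers have polynomial length, which proves (a).

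For (b), run the scheme with $1/\varepsilon=F^*+1$. Since all values are integers, it returns an optimum. For fixed $r$ we have $1/\varepsilon\le2^{4m/s}m^{O(1)}$, and $r\le2s$. The system would thus be decided in time $2^{8\gamma m}m^{O(1)}$. This contradicts ETH if $\gamma<\beta'/8$. □

Our last result concerns the width parameter itself. A *vertex-minor* of a graph is obtained by repeatedly deleting a vertex or complementing the edges within the neighborhood of a vertex. Geelen et al. [6] proved that, for every circle graph $H$, all graphs of sufficiently large rank-width over GF(2) have $H$ as a vertex-minor.

**Theorem 5.2.** *Let $\mathcal G$ be a graph class closed under vertex-minors. Consider the QKP instances whose support lies in $\mathcal G$, whose non-zero quadratic costs are all equal, and whose objective is non-negative. Unless P = NP, they admit an FPTAS if and only if $\mathcal G$ has bounded rank-width over GF(2).*

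**Proof.** A 0–1 matrix of rank $k$ over GF(2) has at most $2^k$ distinct rows, and hence rank at most $2^k$ over $\mathbb Q$. So if $\mathcal G$ has bounded rank-width, Theorem 4.3 gives an FPTAS.

Otherwise $\mathcal G$ contains all circle graphs by [6], and hence all permutation graphs. On these, the unweighted maximum cut problem is NP-hard [4]. Put $a_i=1$, $b=n$, $c_i=\deg(i)$, and $c_{ij}=-2$ for every edge. Then $F(S)$ is the number of edges leaving $S$, which is non-negative. An FPTAS with $\varepsilon=1/n^2$ would find a maximum cut in polynomial time. □

## 6. Conclusion

We have extended the FPTAS for the QKP from non-negative costs on supports of bounded treewidth to cost matrices of bounded rank-width. Any one of three sign conditions suffices: non-negative feasible values, non-negative linear costs, or non-positive quadratic costs. Without a sign condition, the error is at most $\varepsilon$ times the range of the feasible values.

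These results enlarge the class of instances that can be approximated. They do not improve the running times known for edge series–parallel supports, and they do not address the question in [16] about an $O(nb)$ algorithm.

Theorem 5.1 leaves room for improvement in the dependence on $r$. The factor $r^{O(r)}$ in Theorem 4.3 arises because errors accumulate over the $O(\log n)$ levels of the layout. We do not know whether time $(1/\varepsilon)^{O(r)}|I|^{O(1)}$ is attainable.
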